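# Differentially Private MCMC without Bounded Likelihoods or Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose differentially private (DP) Markov chain Monte Carlo (MCMC) methods either pay for every iteration, or rely on a worst-case sensitivity bound together with convergence on every dataset. We present an MCMC algorithm that is $(\epsilon,\delta)$-DP with no boundedness or convergence assumption. On any dataset where ordinary simulated tempering mixes in polynomial time, it returns in polynomial time a draw within total variation $\delta$ of the exact full-data posterior. This holds as soon as $\epsilon$ exceeds, by logarithmic factors, the fluctuation of the observed records' log-likelihoods under the tempered posteriors, and we show that a condition of this kind is necessary. The algorithm uses a Barker chain for which the posterior is a metastable state, together with a round-trip diagnostic of provably low sensitivity. For Gaussian mixtures and neural network classifiers the cost of a draw from $N$ records is $\epsilon=N^{-1/2+o(1)}$.

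## 1 Introduction

Bayesian inference under differential privacy (Dwork et al., 2006) needs a sampler that applies to any model and whose guarantee does not rest on unverifiable conditions. Heikkilä et al. (2019) made this their goal, and obtained such a sampler by privatising each accept-reject decision of a Barker chain.

The general approaches now available are of three kinds: i) accounting for each iteration of a noisy chain (Heikkilä et al., 2019; Yıldırım and Ermiş, 2019), ii) using the inherent privacy of an exact posterior draw (Dimitrakakis et al., 2014; Wang et al., 2015), and iii) extending a mechanism from well-behaved datasets to all datasets (Borgs et al., 2018; Ghazi et al., 2023).

Each gives something up. In i) the privacy cost grows as the square root of the run length, so slow mixing is paid for in privacy. In ii) the cost is set by the worst possible dataset, which is typically infinite unless the model is altered, and the chain has to converge on every dataset. The constructions in iii) do not run in polynomial time.

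In this paper we remove these obstacles together. Privacy holds unconditionally, and mixing and sensitivity matter only for accuracy, on the dataset actually observed.

### 1.1 Our contribution

We give an MCMC algorithm that is $(\epsilon,\delta)$-DP for every model and run length (Theorem 1). Suppose that the non-private chain has relaxation time $t$, and that the tempered log-likelihood of each observed record fluctuates on scale $\sigma$. Then the output is within $\delta$ of the untempered, unclipped posterior provided
$$\epsilon\gtrsim\sigma\,J\log(J/\delta)\log(NJt/\delta)$$
(Theorem 2). Here $J$ counts the doublings of the inverse temperature, and is $O(\log N)$ in our examples. There is no separate dependence on the dimension, and the parameters may be discrete. We complement this with a lower bound (Proposition 1) and an application to singular models (Theorem 3).

## 2 Background

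### 2.1 Differential privacy

**Definition 1.** Datasets $\mathbf x,\mathbf x'\in\mathcal X^N$ are adjacent if they differ in one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbf x)\in E)\le e^\epsilon\Pr(\mathcal M(\mathbf x')\in E)+\delta$ for all adjacent datasets and all events $E$.

Throughout, $\epsilon,\delta\in(0,1)$. The composition results we use are stated in Supplement A.

### 2.2 Barker acceptance

Let $\nu$ be a prior on a standard Borel space $\Theta$ from which we can sample. Let $0<p(x\mid\theta)<\infty$ be a measurable likelihood. Write $\ell_i(\theta)=\log p(x_i\mid\theta)$ and $L=\sum_i\ell_i$. The tempered posterior is $\pi^\beta\propto e^{\beta L}\nu$, which we assume proper whenever we discuss accuracy. Our target is $\pi^1$.

Suppose a proposal is reversible with respect to a reference measure, and the target has density $g$. The test of Barker (1965) accepts a move $\xi\to\xi'$ with probability $g(\xi')/(g(\xi)+g(\xi'))$.

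A kernel $P$ that is reversible with respect to a finite measure $\mu$ has Dirichlet form $\mathcal E(f,h)=\mu(h\,(I-P)f)$. Its relaxation time is at most $t$ if $\mathrm{Var}_\mu(f)\le t\,\mathcal E(f,f)$ for all bounded $f$, after normalising $\mu$.

### 2.3 Simulated tempering

Fix an integer $J\ge1$. Put $\beta_0=0$ and $\beta_j=2^{j-J}$ for $1\le j\le J$. We use $K=2NJ$ levels, arranged in $J$ blocks. Block $j$ consists of the levels
$$k=2N(j-1+s),\qquad s\in\{\tfrac1{2N},\tfrac2{2N},\dots,1\}.\tag{1}$$
Level $k$ has target $\pi_k=\pi^{(1-s)\beta_{j-1}+s\beta_j}$, and $\pi_0=\nu$.

Simulated tempering (Marinari and Parisi, 1992; Geyer and Thompson, 1995) on the first $n$ levels has state space $\Omega_n=\{o\}\cup(\{1,\dots,n\}\times\Theta)$. The atom $o$ stands for level 0. From $(k,\theta)$ we propose each of the following with probability $1/3$:

- a move within level $k$, using a data-independent, $\nu$-reversible kernel $q_k$;
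- a move to $(k+1,\theta)$, or no move if $k=n$;
- a move to $(k-1,\theta)$, or to $o$ if $k=1$.

From $o$ we propose $(1,\theta)$ with $\theta\sim\nu$ with probability $1/3$, and otherwise stay. This proposal is reversible with respect to $\bar\nu=\delta_o+\sum_{k=1}^n\delta_k\otimes\nu$. Any data-independent within-level proposal can be made $\nu$-reversible by a Metropolis correction for the prior.

The *ideal chain* is the Barker chain with $g^\circ(o)=1$ and $g^\circ(k,\cdot)=d\pi_k/d\nu$.

**Definition 2.** Let $t\ge1$. A dataset is *$t$-mixing* if at least one of the following holds:

- (a) the ideal chain on $\Omega_n$ has relaxation time at most $t$ for every $n\le K$;
- (b) the Barker chain with proposal $q_k$ and target $\pi_k$ has relaxation time at most $t$ for every $1\le k\le K$.

Alternative (a) allows multimodal posteriors. The next definition takes the place of a uniform bound on log-likelihood ratios.

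**Definition 3.** A dataset is *$\sigma$-stable* if, for all $i\le N$, all $1\le j\le J$ and all $\beta\in[\beta_{j-1},\min\{2\beta_j,1\}]$,
$$\mathbb E\exp\big(\beta_j|\ell_i(\theta)-\ell_i(\vartheta)|/\sigma\big)\le2,$$
where $\theta\sim\pi^\beta$ and $\vartheta\sim\pi^{\beta_{j-1}}$ are independent.

Both definitions concern a single dataset, and neither is needed for privacy.

## 3 Privacy-preserving tempering

We construct the chain in Section 3.1 and its diagnostic in Section 3.2. Section 3.3 gives the algorithm and its guarantees.

### 3.1 The gated chain

Let $\vartheta_0,\vartheta_1,\dots$ be *anchors* in $\Theta$, which will be released privately one at a time. Fix $B>0$, and let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$. Put $r_{i0}=0$ and
$$r_{ij}(\theta)=\beta_j\big(\ell_i(\theta)-\ell_i(\vartheta_{j-1})\big),\qquad j\ge1.$$
For the level $k$ in (1), define
$$U_k=\sum_i\big((1-s)[r_{i,j-1}]_B+s[r_{ij}]_B\big),\qquad c_k=\#\{i:\max(|r_{i,j-1}|,|r_{ij}|)>B\}.$$
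Changing one record changes $U_k$ by at most $2B$ and $c_k$ by at most 1.

Given weights $w_1,\dots,w_n$, put
$$g(k,\theta)=e^{U_k(\theta)-w_k},\qquad a(k,\theta)=e^{-Bc_k(\theta)},\qquad g(o)=a(o)=1.$$
The *gated chain* uses the proposal of Section 2.3 and accepts with probability
$$a(\xi)\,a(\xi')\,\frac{g(\xi')}{g(\xi)+g(\xi')}.$$
It is reversible with respect to the finite measure $\mu=g\bar\nu$. Writing $q$ for the proposal, its Dirichlet form is
$$\mathcal E(f,f)=\tfrac12\int\big(f(\xi)-f(\xi')\big)^2\,d\mathcal C,\qquad d\mathcal C=a(\xi)a(\xi')\frac{g(\xi)g(\xi')}{g(\xi)+g(\xi')}\,\bar\nu(d\xi)\,q(\xi,d\xi').\tag{2}$$

The stationary distribution can be entirely wrong, even with a perfect anchor. For example, take binary data with a fraction $B/2$ of ones, where $B$ is small. Let the anchor have success probability $B/2$, and let a competitor have success probability $B/20$. The competitor's log-likelihood ratio is about $-0.7NB$, but after clipping it is about $+0.45NB$.

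The gate $a$ leaves such spurious modes in the stationary distribution, but makes them extremely slow to reach. We therefore use the chain long before it converges, and need a privacy argument that works there.

### 3.2 Round trips

Fix $\lambda\in(0,1]$. A *run* has an independent random length $\tau$ with $\Pr(\tau\ge m)=(1+\lambda)^{-m}$ for $m=0,1,\dots$. A *round trip* is a run from $o$, ending at a *turning point*, followed by a second run from that point. The trip is *complete* if the second run visits $o$, where time zero counts.

Let $u(\xi)$ be the probability that a run from $\xi$ visits $o$. Define the *top mass* and the *leak* by
$$M=\mu(u^2\mathbf 1_{\text{level }n}),\qquad\rho=\mu\big(u(1-u)\big).$$
Finally, let $\mathcal Q(f,h)=\mu(fh)+\mathcal E(f,h)/\lambda$ for bounded measurable $f,h$. The first lemma is standard potential theory.

**Lemma 1.** We have $\mathcal Q(u,h)=0$ whenever $h(o)=0$. Moreover,
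$$\mu(u)=\mathcal Q(u,u)=\min_{f(o)=1}\mathcal Q(f,f)\le2/\lambda,\qquad\rho=\mathcal E(u,u)/\lambda,$$
and the turning point has law $u\mu/\mu(u)$.

*Proof.* Off $o$ we have $(1+\lambda)u=Pu$. Since $\lambda\mathcal Q(u,h)=\mu(h(1+\lambda-P)u)$, the first claim follows.

Taking $h=f-u$ gives the minimum property, and $f=\mathbf 1_{\{o\}}$ gives the upper bound. Taking $h=1-u$ gives $\mathcal Q(u,u)=\mathcal Q(u,1)=\mu(u)$, and hence the formula for $\rho$.

For bounded $f$, the function $\phi(\xi)=\mathbb E_\xi f(\xi_\tau)$ solves $(1+\lambda-P)\phi=\lambda f$. Thus $\mu(uf)=\mathcal Q(u,\phi)=\phi(o)\mathcal Q(u,1)=\phi(o)\mu(u)$. ∎

So a trip turns at $o$ with probability $1/\mu(u)$. It is complete and turns on level $n$ with probability $M/\mu(u)$, and it is incomplete with probability $\rho/\mu(u)$. Given a batch of trips, we estimate $M$ and $\rho$ by dividing the second and third counts by the first. We denote the estimates by $\hat M$ and $\hat\rho$.

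The next lemma shows that the leak is multiplicatively stable, and that a small leak nearly fixes the region explored. It uses no mixing assumption.

**Lemma 2.** Consider two gated chains on $\Omega_n$, and mark the second by primes. Suppose that $e^{-b}\mu\le\mu'\le e^b\mu$ and $e^{-b}\mathcal C\le\mathcal C'\le e^b\mathcal C$, with $b\le1/10$. Then
$$\|u'-u\|_{L^2(\mu)}\le3b\sqrt\rho,\qquad\rho'\le e^{7b}\rho.$$

*Proof.* Put $v=u'-u$. Both $v$ and $|v|$ vanish at $o$, and $\mathcal E(|v|,|v|)\le\mathcal E(v,v)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mu(u|v|)=-\mathcal E(u,|v|)/\lambda\le\sqrt{\rho\,\mathcal Q(v,v)}.$$
Since $\mathcal Q'(u',v)=\mathcal Q(u,v)=0$, we obtain
$$\begin{aligned}
e^{-b}\mathcal Q(v,v)&\le\mathcal Q'(v,v)=\mathcal Q(u,v)-\mathcal Q'(u,v)\\
&\le(e^b-1)\Big(\mu(u|v|)+\lambda^{-1}\sqrt{\mathcal E(u,u)\,\mathcal E(v,v)}\Big)\\
&\le2(e^b-1)\sqrt{\rho\,\mathcal Q(v,v)}.
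\end{aligned}$$
Hence $\sqrt{\mathcal Q(v,v)}\le3b\sqrt\rho$, which gives the first claim. The triangle inequality then gives
$$\sqrt{\rho'}\le e^{b/2}\sqrt{\mathcal E(u+v,u+v)/\lambda}\le e^{b/2}(1+3b)\sqrt\rho.\qquad∎$$

### 3.3 The algorithm

Given $\epsilon$, $\delta$, $J$ and a mixing budget $t\ge1$, put
$$\eta=\frac{\delta}{1000J},\qquad B=\frac{\epsilon}{500J\log(1/\eta)},\qquad T=84K^2t,$$
$$\lambda=\frac{\eta^2}{100KT},\qquad R=\Big\lceil\frac{72\log(6K/\eta)}{B^2\eta^4\lambda^4}\Big\rceil.$$
Both $\eta$ and $B$ are at most $10^{-3}$.

**Algorithm 1.** Draw $\vartheta_0\sim\nu$. For $j=1,\dots,J$, perform the following stage with fresh randomness.

1. *Calibrate.* Set $w_1=0$. For $n=1,\dots,2Nj$, make $R$ round trips of the gated chain on $\Omega_n$ and compute
$$D_n=\min\Big\{1,\ \max\big\{0,\ \hat\rho/\eta^2-1,\ 2-4\hat M\big\}\Big\}.$$
Put $D_n=1$ if no trip turns at $o$. If $D_n=1$, end the calibration. Otherwise set $w_{n+1}=w_n+\log\hat M$. Let $D$ be the largest $D_n$ computed.

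2. *Test.* Draw $V\sim\mathrm{Logistic}(0,1)$. Unless $D<1$ and $(1-2D)\log(1/\eta)+V>0$, stop and return $\bot$.

3. *Draw.* Make $R$ new round trips on $\Omega_{2Nj}$. Among the complete trips that turn on the top level, take the first, and let $\vartheta_j$ be the parameter at its turning point. If there is none, stop and return $\bot$.

Finally, return $\vartheta_J$.

The weights and trajectories stay secret. This is why the cost involves the $J$ stages and not the $K$ levels.

**Theorem 1.** For every prior, likelihood and choice of the kernels $q_k$, Algorithm 1 is $(\epsilon,\delta)$-DP. Its expected number of Markov chain steps is at most $2J(K+1)R/\lambda$, which is polynomial in $N$, $J$, $t$, $1/\epsilon$ and $1/\delta$.

*Proof.* The step count follows from $\mathbb E\tau=1/\lambda$. For privacy, Lemma 2 shows that the weights computed on adjacent datasets stay within $3B$ of each other until one calibration ends. The details are in Supplement B. ∎

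Our main result is that the same algorithm recovers the exact posterior.

**Theorem 2.** Suppose that $\mathbf x$ is $t$-mixing and $\sigma$-stable, and that
$$\epsilon\ge7000\,\sigma J\log(1/\eta)\log(KT/\eta).\tag{3}$$
Then the output of Algorithm 1 on $\mathbf x$ is within total variation $\delta$ of $\pi^1$.

*Proof.* The flow out of the unclipped region is negligible, and inside it the gated chain is comparable to the ideal chain. Lemma 1 then forces $u$ to be almost the indicator of that region. The details are in Supplement C. ∎

Advanced composition gives a version for many draws.

**Corollary 1.** Run Algorithm 1 independently $m$ times, with parameters $\epsilon/\sqrt{8m\log(2/\delta)}$ and $\delta/(2m)$. The joint output is $(\epsilon,\delta)$-DP. If the hypotheses of Theorem 2 hold with these parameters, it is within total variation $\delta$ of $m$ independent posterior draws.

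No algorithm can do without a bound on the posterior fluctuation of $\ell_i$.

**Proposition 1.** Suppose that $\mathcal X$ contains a blank record, whose likelihood is constant in $\theta$. Let $\mathbf x'$ be $\mathbf x$ with record $i$ made blank. If an $(\epsilon,\delta)$-DP algorithm is within total variation $\delta$ of the posterior on both datasets, then independent draws $\theta,\vartheta\sim\pi^1$ satisfy
$$\Pr\big(|\ell_i(\theta)-\ell_i(\vartheta)|>4\epsilon\big)\le40\delta/\epsilon.$$

*Proof.* The two posteriors $\pi,\pi'$ satisfy $\pi(E)\le e^\epsilon\pi'(E)+5\delta$ for every $E$, and likewise with their roles exchanged. Also $d\pi/d\pi'=e^{\ell_i-c}$ for a constant $c$.

For $E=\{\ell_i-c>2\epsilon\}$ this gives $\pi(E)\le5\delta/(1-e^{-\epsilon})\le10\delta/\epsilon$. For $E=\{\ell_i-c<-2\epsilon\}$ it gives $\pi(E)\le\pi'(E)\le10\delta/\epsilon$. A union bound finishes the proof. ∎

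## 4 Singular models

Heikkilä et al. (2019) tested their method on a Gaussian mixture, tempering $10^6$ records to an effective sample size of 100. We consider two classes of models whose posteriors can be multimodal and far from Gaussian. In both, $\Theta\subset\mathbb R^d$ is a fixed compact convex set with non-empty interior, and the prior density is bounded below.

- *Gaussian mixtures.* Here $p(x\mid\theta)=\sum_cv_c\,\varphi(x-m_c)$ is a finite mixture on $\mathbb R$, where $\varphi$ is the standard normal density. The weights and means are affine in $\theta$. Components may coincide or have zero weight, and log-likelihood ratios are unbounded. This covers the example just mentioned, after rescaling and truncating the prior.

- *Neural classifiers.* A record is a covariate $z$ in a cube, with a fixed density bounded below, and a label $y\in\{0,1\}$. The log-odds of $y=1$ are given by a fixed $\tanh$ network with weights $\theta$.

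**Theorem 3.** In either model, let the records be i.i.d. from $p(\cdot\mid\theta_0)$, for any $\theta_0\in\Theta$. Fix $\kappa\in(0,1/2)$ and $\gamma\ge1$. Run Algorithm 1 with
$$\epsilon=N^{-1/2+\kappa},\quad\delta=N^{-\gamma},\quad J=\lceil\log_2N\rceil+1,\quad t=N^{2d+1},\quad q_k(\theta,\cdot)=\nu.$$
With probability tending to one over the data, its output is within total variation $N^{-\gamma}$ of the exact posterior.

*Proof.* Supplement D shows that, with probability tending to one, the data are $t$-mixing and $N^{-1/2+o(1)}$-stable. Apply Theorem 2. ∎

By Corollary 1, a fixed $\epsilon$ similarly pays for $N^{1-\kappa}$ posterior draws.

The exponent $-1/2$ cannot be improved, even for one Gaussian with a uniform prior on $[-1,1]$. Samples with means $0$ and $N^{-1/2}$ can be coupled to differ in $O_P(\sqrt N)$ records. If $\epsilon$ and $\delta$ are both $o(N^{-1/2})$, group privacy makes the two output laws merge in total variation. For exact posterior draws, however, $\sqrt N\theta$ converges to $\mathcal N(0,2)$ and $\mathcal N(1,2)$ respectively.

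## 5 Related work

The per-iteration approach of Heikkilä et al. (2019) and Yıldırım and Ermiş (2019) was developed further by Räisä et al. (2021) and Zhang and Zhang (2023). With clipping it gives unconditional privacy. Its cost grows polynomially with the run length, whereas (3) is logarithmic in it. Bounds that are uniform in time are known for Langevin-type algorithms under gradient bounds and structural assumptions (Altschuler and Talwar, 2022; Bertazzi et al., 2025).

The privacy of an exact draw has been extended beyond bounded likelihoods by assuming convexity (Minami et al., 2016), changing the loss (Jewson et al., 2023) or contaminating the data (Hu et al., 2024). Zhou and Liu (2026) give a general Rényi analysis. To pass from exact draws to MCMC, Bertazzi et al. (2025) assume convergence uniformly over datasets. Seeman et al. (2021), who also use an artificial atom, need a valid minorisation constant.

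Our test is an instance of propose-test-release (Dwork and Lei, 2009). Generic versions inspect all subsets obtained by deleting about $\log(1/\delta)/\epsilon$ records (Ghazi et al., 2023; Linder et al., 2025). The gate avoids this enumeration by using the product form of the likelihood. Clipping around successively refined private estimates is borrowed from mean estimation (Biswas et al., 2020).

On the MCMC side, regeneration at the hottest level is used by Geyer and Thompson (1995), round-trip diagnostics by Katzgraber et al. (2006), and level-by-level estimation of weights by Ge et al. (2018). Lemma 1 is the Dirichlet principle (see Lyons and Peres, 2016). Step 2 of Supplement C is a decomposition argument in the manner of Madras and Randall (2002).

## 6 Discussion

The privacy cost of MCMC can be governed by the influence of the observed records, with only logarithmic dependence on the mixing time. If the model is unstable or the chain mixes badly, the algorithm may abstain or return a poor draw, but it remains private. In particular, passing the test does not certify accuracy.

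The result is theoretical. The running time is a polynomial of high degree, including in $1/\delta$, and we have not optimised the constants. The guarantee covers the output, so an observable running time would have to be padded.

There is also a gap between our two conditions. Proposition 1 concerns the final posterior and tail probabilities down to order $\delta/\epsilon$, while Definition 3 asks for exponential tails along the whole tempering path. Closing this gap and finding a practical implementation remain open.

# Supplement

## A Useful results

**Proposition 2** (Dwork and Roth, 2014, Section 3.5). An adaptive composition of $m$ algorithms, each $(\epsilon_0,\delta_0)$-DP, is $(m\epsilon_0,m\delta_0)$-DP. If $\epsilon_0=\epsilon/\sqrt{8m\log(1/\delta')}$ with $\epsilon<1$ and $\delta'\le1/2$, it is also $(\epsilon,m\delta_0+\delta')$-DP.

Call a calibration *accurate* if, at every step it executes, some trip turns at $o$ and
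$$|\hat M-M|\le B\eta^2,\qquad|\hat\rho-\rho|\le B\eta^2.$$

**Lemma 3.** For any dataset and anchors, a calibration is accurate with probability at least $1-\eta$. After an accurate calibration with $D<1$, the drawing step fails with probability at most $\eta$. If it succeeds, it returns a sample from $H$, the normalised restriction of $u^2\mu$ to the top level.

*Proof.* Condition on the earlier steps, and put $\zeta=B\eta^2\lambda^2/12$. By Hoeffding's inequality, the three empirical frequencies are within $\zeta$ of their means, except with probability $6e^{-2R\zeta^2}\le\eta/K$. By Lemma 1 the denominator has mean at least $\lambda/2$, and $M,\rho\le2/\lambda$. Each ratio therefore has error at most $(4\zeta/\lambda)(1+2/\lambda)\le B\eta^2$. There are at most $K$ steps.

If $D<1$, accuracy gives $M\ge1/5$ at the last step. Each new trip then qualifies with probability at least $\lambda/10$, and $e^{-R\lambda/10}\le\eta$. The law of the sample follows from Lemma 1. ∎

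## B Proof of Theorem 1

By Proposition 2, it suffices to show that a stage is $(\epsilon/J,7\eta)$-DP for arbitrary fixed earlier anchors.

Run the calibration independently on adjacent datasets $\mathbf x$ and $\mathbf x'$, and mark the second by primes. Both calibrations are accurate with probability at least $1-2\eta$. Fix such a pair of outcomes.

**Step 1: the weights stay close.** We show by induction that, if both calibrations reach step $n$, then
$$|w_k-w_k'|\le3B\qquad(k\le n).\tag{4}$$
This is clear for $n=1$.

Given (4), the densities $g$ and $g'$ are within a factor $e^{5B}$, and the gates are within a factor $e^B$. The function $(x,y)\mapsto xy/(x+y)$ is increasing in each argument and homogeneous of degree one. By (2), Lemma 2 therefore applies with $b=7B$.

Suppose that $D_n<1$. Accuracy gives $\rho\le3\eta^2$ and $M\ge1/5$, so
$$\|u'-u\|_{L^2(\mu)}\le21\sqrt3\,B\eta\le83B\eta\sqrt M.\tag{5}$$
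Put $\tilde M=\mu(u'^2\mathbf 1_{\text{level }n})$. By (5), $|\log(\tilde M/M)|\le B/5$, and hence $M'\ge e^{-5B}\tilde M\ge1/6$. Accuracy now gives
$$|\log(\hat M/M)|\le B/10,\qquad|\log(\hat M'/M')|\le B/10.$$

The old weights cancel in the expressions
$$w_n+\log\tilde M=\log\int e^{U_n}u'(n,\cdot)^2\,d\nu,\qquad w_n'+\log M'=\log\int e^{U_n'}u'(n,\cdot)^2\,d\nu,$$
so these two numbers differ by at most $2B$. If both calibrations continue, it follows that
$$|w_{n+1}-w_{n+1}'|\le2B+B/5+2B/10\le3B.$$
This proves (4).

**Step 2: the scores stay close.** Suppose that both calibrations reach step $n$, and that $D_n<1$. Lemma 2 and accuracy give
$$\hat\rho'/\eta^2\le\hat\rho/\eta^2+3(e^{49B}-1)+2B\le\hat\rho/\eta^2+200B.$$
Step 1 gives $\hat M'\ge e^{-6B}\hat M$, so $(2-4\hat M')_+\le(2-4\hat M)_++12B$. Thus $D_n'\le D_n+200B$. This inequality is trivial when $D_n=1$, and by symmetry $|D_n-D_n'|\le200B$.

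If neither score ever equals 1, taking maxima gives $|D-D'|\le200B$. Otherwise, consider the first step at which one score equals 1. The other is then at least $1-200B$, so again $|D-D'|\le200B$.

**Step 3: the outputs are close.** Let $p_D$ be the probability that $(1-2D)\log(1/\eta)+V>0$. The logarithms of the logistic distribution function and of its complement are 1-Lipschitz. Hence both $p_D/p_{D'}$ and $(1-p_D)/(1-p_{D'})$ are at most $e^{400B\log(1/\eta)}$.

The conditional output law on $\mathbf x$ is within total variation $\eta$ of
$$p_DH+(1-p_D)\delta_\bot.$$
For $D<1$ this is Lemma 3. For $D=1$ it holds with any choice of $H$, because $p_1\le\eta$. The same statement holds on $\mathbf x'$. If either score equals 1, we may therefore take $H=H'$.

If both scores are below 1, let $\tilde H$ be the normalised restriction of $u'^2\mu$ to the top level. On that level put $\psi=u/\sqrt M$ and $\tilde\psi=u'/\sqrt{\tilde M}$, which are unit vectors in $L^2(\mu)$. By (5),
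$$\|H-\tilde H\|_{\rm TV}\le\tfrac12\|\psi-\tilde\psi\|\,\|\psi+\tilde\psi\|\le\frac{2\|u-u'\|}{\sqrt M}\le\eta.$$
Since $|U_n-U_n'|\le2B$, we also have $\tilde H\le e^{4B}H'$.

Now $400B\log(1/\eta)+4B\le\epsilon/J$. In every case, the conditional output laws therefore satisfy the DP inequality with factor $e^{\epsilon/J}$ and additive error at most $(2+e)\eta\le5\eta$. Averaging over the two calibrations adds at most $2\eta$. ∎

## C Proof of Theorem 2

Call the anchor $\vartheta_{j-1}$ *good* if
$$\sum_{i=1}^N\ \sum_{k=2N(j-1)}^{\min\{2N(j+1),K\}}\pi_k\big(e^{|r_{ij}|/\sigma}\big)\le10N^2/\eta.$$
The sum has at most $N(4N+1)$ terms. By stability and Markov's inequality, an exact draw from $\pi^{\beta_{j-1}}$ is good with probability at least $1-\eta$.

We analyse a stage whose earlier anchors are all good and whose calibration is accurate. In Steps 1–5, all levels and blocks are those used in this stage.

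Put $\omega=(20N^2/\eta)e^{-B/(2\sigma)}$. Condition (3) says that $e^{B/(2\sigma)}\ge(KT/\eta)^7$. Since $N\le K/2$ and $\eta\le10^{-3}$, it follows that
$$3K\omega\le\lambda^2.\tag{6}$$

**Step 1: clipping is rare.** In block $j$, write $r^*=\max_i\max(|r_{i,j-1}|,|r_{ij}|)$. For $2N(j-1)\le k\le2Nj$, goodness gives
$$\pi_k(e^{r^*/\sigma})\le20N^2/\eta,\qquad\pi_k(r^*>B)\le\omega.\tag{7}$$

Let $U_k^\circ$ be $U_k$ without clipping, with $U_0=U_0^\circ=0$. Put $Z_k=\int e^{U_k^\circ}d\nu$, so that $\pi_k=e^{U_k^\circ}\nu/Z_k$.

Take $k$ in block $j$. On $\{r^*\le B\}$ we have $|U_k^\circ-U_{k-1}^\circ|\le2NB/(2N)=B$. By (7), this set has probability at least $1-\omega$ under both $\pi_{k-1}$ and $\pi_k$. Hence
$$|\log(Z_k/Z_{k-1})|\le B+2\omega\le2\cdot10^{-3}.\tag{8}$$
On the same set, $|\log(d\pi_k/d\pi_{k-1})|\le3\cdot10^{-3}$. The overlap measure $\chi_k=\pi_{k-1}\pi_k/(\pi_{k-1}+\pi_k)$, defined through densities, therefore has mass at least $1/3$.

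**Step 2: an inequality for the ideal chain.** Let $\mu^\circ=g^\circ\bar\nu$, and let $\mathcal C^\circ$ and $\mathcal E^\circ$ be the corresponding objects in (2), with no gate. We claim that on $\Omega_n$,
$$\mu^\circ(f^2)\le T\,\mathcal E^\circ(f,f)\qquad\text{whenever }f(o)=0.\tag{9}$$

Under Definition 2(a), the normalised measure gives mass $1/(n+1)$ to $o$. By Cauchy–Schwarz, the variance of $f$ is then at least $1/(n+1)$ times its second moment. This gives (9) with constant $(n+1)t\le T$.

Under Definition 2(b), write $f_k=f(k,\cdot)$, $f_0=0$ and $\bar f_k=\pi_k(f_k)$. Each type of move is proposed with probability $1/3$, so
$$S_1:=\sum_k\mathrm{Var}_{\pi_k}(f_k)\le3t\,\mathcal E^\circ(f,f),\qquad S_2:=\sum_k\chi_k\big((f_k-f_{k-1})^2\big)\le3\,\mathcal E^\circ(f,f).$$
We have the pointwise inequality
$$(\bar f_k-\bar f_{k-1})^2\le3\big[(\bar f_k-f_k)^2+(f_k-f_{k-1})^2+(f_{k-1}-\bar f_{k-1})^2\big].$$
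Integrate it against $\chi_k$, which is dominated by both $\pi_{k-1}$ and $\pi_k$, and sum over $k$. This gives $\sum_k(\bar f_k-\bar f_{k-1})^2\le9(2S_1+S_2)$. Hence
$$\mu^\circ(f^2)=S_1+\sum_k\bar f_k^2\le S_1+9K^2(2S_1+S_2)\le84K^2t\,\mathcal E^\circ(f,f).$$

**Step 3: the flow out of the unclipped region is small.** Put $z_k=Z_ke^{-w_k}$. We assume inductively that $z_k\in[0.9,1.1]$ for all $k\le n$. For $n=1$ this follows from (8).

Let $G\subset\Omega_n$ consist of $o$ and the states with $c_k=0$. On level $k$ of $G$ we have $\mu=z_k\pi_k$ and $a=1$. Thus $\mu(G)\le3K$, and $\mathcal C^\circ\le2\mathcal C$ on $G\times G$. By (6) and (7), $\mu^\circ(G^c)\le\lambda^2$.

We split $G^c$ into two parts. First consider the states with $1\le c_k\le1/(2\sigma)$. There $r^*>B$, and
$$U_k-U_k^\circ\le c_kr^*\le\frac{r^*}{\sigma}-\frac B{2\sigma}.$$
By (7), these states have $\mu$-mass at most $2\omega$ on each level. Since $\mathcal C$ is symmetric, the flow into them is at most their total mass, which is at most $2K\omega$.

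On the remaining states the gate is at most $e^{-B/(2\sigma)}$. The flow from $G$ into them is at most $3Ke^{-B/(2\sigma)}\le K\omega$, however large their mass is. By (6),
$$\mathcal E(\mathbf 1_G,\mathbf 1_G)=\mathcal C(G\times G^c)\le\lambda^2.\tag{10}$$

**Step 4: $u$ is almost the indicator of $G$.** Put
$$f=(1-u)\mathbf 1_G,\qquad X=\rho+\mu(u^2\mathbf 1_{G^c}).$$
Lemma 1 gives $\mathcal Q(u,u)\le\mathcal Q(\mathbf 1_G,\mathbf 1_G)$. With (10), this yields
$$X\le\lambda+\mu\big((1-u^2)\mathbf 1_G\big)\le\lambda+2\mu(f).$$

Separating the edges inside $G$ from those leaving it, we have
$$\mathcal E^\circ(f,f)\le2\mathcal E(u,u)+\mu^\circ(G^c)\le\lambda(2X+\lambda).$$
Put $Y=2X+\lambda$. Since $f(o)=0$, inequality (9) gives
$$\mu(f)\le2\mu^\circ(f)\le2\sqrt{K\mu^\circ(f^2)}\le2\sqrt{KT\lambda Y}.$$
Thus $Y\le3\lambda+8\sqrt{KT\lambda Y}$, which implies $Y\le100KT\lambda=\eta^2$. Consequently $X\le\eta^2/2$ and $2\mu(f)\le0.4\eta^2$, so
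$$\rho\le\eta^2/2,\qquad\mu(|u^2-\mathbf 1_G|)\le\eta^2.\tag{11}$$

**Step 5: closing the induction.** By (7) and (11), the measures $u^2\mu$ and $z_n\pi_n$ on level $n$ differ by at most $2\eta^2$ in $L^1$. Accuracy then gives $|\hat M-z_n|\le3\eta^2$ and $\hat\rho\le\eta^2$. Hence $D_n=0$.

If the stage has a further level, (8) gives
$$z_{n+1}=\frac{Z_{n+1}}{Z_n}\cdot\frac{z_n}{\hat M}\in[0.9,1.1].$$
This completes the induction. The stage therefore has $D=0$, and $H$ is within total variation $2\eta^2/0.9\le\eta$ of the top-level target.

**Step 6: combining the stages.** When $D=0$, the test fails with probability at most $\eta$. We add the two failure probabilities in Lemma 3 and the error in $H$. Given good earlier anchors, the output of stage $j$ is then within $4\eta$ of $\pi^{\beta_j}$.

Couple the stages successively to independent exact draws. Each exact anchor fails to be good with probability at most $\eta$. The total error is at most $5J\eta\le\delta$. ∎

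## D Proof of Theorem 3

Put $s_\theta=p(\cdot\mid\theta)/p(\cdot\mid\theta_0)-1$, and let $\mathbb E_0$ denote expectation under $\theta_0$. All $o(1)$ terms below are deterministic and uniform in $\theta$, and $N$ is large.

For each model we find a set $\mathcal X_N$ of probability $1-o(1/N)$, a feature map $\psi$ of dimension $N^{o(1)}$, and coefficients $\alpha(\theta)$, with the following properties.

- **(F1)** On $\mathcal X_N$ we have $s_\theta=\alpha(\theta)\cdot\psi+O(N^{-2})$ and $N^{-o(1)}\le1+s_\theta\le N^{o(1)}$. There the log-likelihood is $N$-Lipschitz in $\theta$.
- **(F2)** We have $\sup|\psi|\le N^{o(1)}$, $|\mathbb E_0\psi|\le N^{-1/2}$ and $\mathbb E_0\psi\psi^\top\succeq N^{-o(1)}I$.

**Neural classifiers.** Take $\mathcal X_N=\mathcal X$, and write $P_\theta(z)=\Pr(y=1\mid z,\theta)$. By compactness, these functions are bounded away from 0 and 1, and are uniformly Lipschitz in $\theta$. They also extend, with a common bound, to holomorphic functions on a common complex neighbourhood of the cube. Their Legendre series, truncated at degree $O(\log N)$ in each variable, therefore have uniform error $O(N^{-2})$.

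We have
$$s_\theta(z,y)=\frac{y-P_{\theta_0}(z)}{P_{\theta_0}(z)(1-P_{\theta_0}(z))}\,\big(P_\theta-P_{\theta_0}\big)(z).$$
Let $\psi$ be the first factor times the vector of retained orthonormal Legendre polynomials. It has mean zero and polylogarithmic size. Its covariance is bounded below because the covariate density is. This gives (F1) and (F2).

**Gaussian mixtures.** Let $m_*$ bound the absolute values of all component means. Put $y_N=m_*+2\sqrt{\log N}$ and $\mathcal X_N=[-y_N,y_N]$. Its complement has probability at most $2N^{-2}$.

With $e_k$ denoting the orthonormal Hermite polynomials,
$$F_\theta(x):=\frac{p(x\mid\theta)}{\varphi(x)}=\sum_cv_ce^{m_cx-m_c^2/2}=\sum_{k\ge0}\frac{\sum_cv_cm_c^k}{\sqrt{k!}}\,e_k(x).$$
On $\mathcal X_N$, the functions $F_\theta$, $1/F_\theta$ and $|\nabla_\theta F_\theta|$ are all at most $N^{o(1)}$. Apply Cauchy's estimate to $m\mapsto e^{mx-m^2/2}$ on the circle $|m|=\sqrt k$, and use $k!\le e\sqrt k\,(k/e)^k$. This gives
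$$|e_k(x)|\le e^{(|x|+1)\sqrt k}.$$

Let $d_N=\lceil5\log N/\log\log N\rceil$. On $\mathcal X_N$, the polynomials with $k\le d_N$ are at most $N^{o(1)}$ in absolute value. For $k>d_N$, the $k$th term of the series is at most $\exp(-(\tfrac12-o(1))k\log k)$, so these terms sum to at most $N^{-5/2+o(1)}$. Thus (F1) holds with
$$\psi_k=e_k\mathbf 1_{\mathcal X_N}/F_{\theta_0},\qquad1\le k\le d_N.$$

Since $\int e_k\varphi=0$, Cauchy–Schwarz gives $|\mathbb E_0\psi_k|\le\sqrt2/N$. With the bound on $e_k$, it also gives
$$\int_{\mathcal X_N^c}e_k^2\,\varphi\le N^{-1}e^{O(d_N)}=N^{-1+o(1)}.$$
Hence, for every vector $\alpha$,
$$\mathbb E_0(\alpha\cdot\psi)^2\ge N^{-o(1)}\int_{\mathcal X_N}\Big(\sum_k\alpha_ke_k\Big)^2\varphi\ge N^{-o(1)}|\alpha|^2.$$
This proves (F2).

**Likelihood bounds.** With probability tending to one, all records lie in $\mathcal X_N$. By (F2) and Chebyshev's inequality, we also have, with probability tending to one,
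$$\Big|\sum_i\psi(x_i)\Big|\le N^{1/2+o(1)},\qquad\sum_i\psi(x_i)\psi(x_i)^\top\succeq N^{1-o(1)}I.$$
Fix such a dataset, and put $h(\theta)=|\alpha(\theta)|$. We use the inequalities
$$|\log(1+s)|\le\frac{|s|}{\min(1,1+s)},\qquad\log(1+s)\le s-\frac{s^2}{2\max(1,1+s)^2}.$$
Together with (F1), they show that for some $A=N^{o(1)}$ with $A\ge\log^2N$, and for all $i,\theta,\theta'$,
$$|\ell_i(\theta)-\ell_i(\theta')|\le A,\qquad|\ell_i(\theta)-\ell_i(\theta_0)|\le A\Big(h(\theta)+\frac1N\Big),\qquad L(\theta)-L(\theta_0)\le A-\frac{Nh(\theta)^2}A.\tag{12}$$

**Mixing.** The function $L$ is $N^2$-Lipschitz. The ball of radius $N^{-2}$ around its maximiser has prior mass at least a constant times $N^{-2d}$. Hence, for a constant $C$ and all $\beta\in[0,1]$,
$$\frac{d\pi^\beta}{d\nu}\le CN^{2d}e^{\beta(L-\max L)}\le\min\big\{CN^{2d},\ e^{2A-\beta Nh^2/A}\big\}.\tag{13}$$
For the proposal $\nu$ and a normalised target density $g$, we have $gg'/(g+g')\ge gg'/(2\sup g)$, where $g$ and $g'$ are the values at the two states. The Barker chain therefore has relaxation time at most $2\sup g\le N^{2d+1}$. This is Definition 2(b).

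**Stability.** By (13), $\pi^\beta(e^{\beta Nh^2/A})\le e^{2A}$. Jensen's inequality gives
$$\pi^\beta\big(e^{\beta Nh^2/(20A^2)}\big)\le e^{0.1}.$$
Put $\sigma=20A^2/\sqrt N$.

For $j\ge2$, every $\beta$ in Definition 3 satisfies $\beta_j\le2\beta$. By (12) and the inequality $2xy\le x^2+y^2$,
$$\frac{\beta_j|\ell_i(\theta)-\ell_i(\theta_0)|}{\sigma}\le\frac{2\beta Ah}{\sigma}+\frac A{N\sigma}\le\frac{\beta Nh^2}{20A^2}+0.1.$$
Apply this to both $\theta$ and $\vartheta$. By independence, the expectation in Definition 3 is at most $e^{0.4}<2$.

For $j=1$ we have $\beta_1\le1/N$, so the exponent in Definition 3 is at most $A/(N\sigma)\le0.05$.

The dataset is thus $\sigma$-stable with $\sigma=N^{-1/2+o(1)}$. The remaining factors in (3) are $O(\log^3N)$, so Theorem 2 applies for all large $N$. ∎
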